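# Regret Minimization with Announced Policies in Stackelberg Games with Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that learn to commit against adversarial follower types draw their commitment from a lottery. The follower sees the outcome, but the adversary who selects the follower does not. Without side information, this secrecy is indispensable. We ask whether random side information can replace it: in each round the leader announces its entire policy, the adversary then selects one of $K$ follower types, and only afterwards is the context drawn.

We determine the optimal regret for every context distribution, up to constants under full feedback and up to one logarithmic factor in the sublinear term under bandit feedback. If the distribution has no atoms, the regret is $\Theta(\sqrt{KT})$ and $\tilde\Theta(K\sqrt T)$ respectively, so secrecy is unnecessary. Otherwise the leader pays a per-round price that depends only on the $K$ heaviest atoms. Under full feedback this price is exactly a vector balancing constant. Under bandit feedback it is proportional to the total mass of those atoms. For $M\ge K$ equally likely contexts, the two prices are $\Theta(\sqrt K/M)$ and $\Theta(K/M)$. Our algorithms do not need to know the context distribution.

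## 1 Introduction

Stackelberg games are used in security because defenders operate under surveillance. A patrol plan should work even after the attacker has learned it, so the *leader* is modeled as committing to a mixed strategy in full view of the *follower*.

Online learning in these games relies on a secret nonetheless. Against adversarial follower types, Balcan et al. [5] sample a mixed strategy using Hedge. Harris, Wu and Balcan [13], who introduced Stackelberg games with side information, sample a *policy* mapping contexts to mixed strategies. In both cases the follower responds to the outcome of the lottery, yet the follower's type must be chosen without seeing that outcome. But an organization that can read the rangers' standing orders can also use them to decide which poacher to send. Without side information, such an adversary forces linear regret.

With side information, the leader has another source of unpredictability. Standing orders may depend on tomorrow's weather, which nobody knows yet. This suggests a question: *can a leader who announces its policy still learn, and how random must the side information be?*

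**Overview of our results.** We work in the setting of [13] with stochastic contexts and adversarial followers, and we let the adversary see each policy before choosing the follower. Let $p_1\ge p_2\ge\cdots$ be the masses of the atoms of the context distribution $P$. Two quantities govern the answer: $\mathrm{mass}_K(P)=p_1+\dots+p_K$, and a vector balancing constant $\mathrm{disc}_K(P)$. The latter equals $(p_1^2+\dots+p_K^2)^{1/2}$ up to a factor $O(\sqrt{\log K})$.

| Context distribution | Full feedback | Bandit feedback |
|---|---|---|
| Arbitrary $P$ | $\Theta(\sqrt{KT}+T\,\mathrm{disc}_K(P))$ | $\tilde\Theta(K\sqrt T)+\Theta(T\,\mathrm{mass}_K(P))$ |
| A single context | $\Theta(T)$ | $\Theta(T)$ |
| Uniform on $M\ge K$ contexts | $\Theta(\sqrt{KT}+T\sqrt K/M)$ | $\tilde\Theta(K\sqrt T)+\Theta(TK/M)$ |
| No atoms | $\Theta(\sqrt{KT})$ | $\tilde\Theta(K\sqrt T)$ |

*Table 1: Optimal regret with announced policies, in the worst case over games with $K$ types, for $T\ge K^2$. The tilde hides one factor of $\log T$.*

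No-regret learning is therefore possible in all games if and only if $P$ has no atoms. At a fixed horizon, the atomless rates already hold when $p_1\le1/\sqrt T$. Under full feedback we identify the coefficient of $T$ exactly. Our lower bounds (Section 3) apply to a leader who knows $P$, while our algorithms (Sections 4 and 5) do not use it.

The obvious approach is to run the lottery in advance, independently for each context. With $M$ equally likely contexts, this can lose order $M^{-1/2}$ per round. To reach order $1/M$, errors at different contexts must cancel, although the probabilities of those contexts are unknown. Under bandit feedback, the same announced policy must also explore well enough to evaluate every competing policy.

**Related work.** When the leader's lottery is secret, Harris et al. [13] obtain $O(\sqrt{KT\log T})$ regret under full feedback. Under bandit feedback they obtain $\tilde O(T^{2/3})$ against non-adaptive adversaries, for followers who ignore the context. Balcan et al. [4] improve this to $O(K^{2.5}\sqrt T\log T)$ for general followers by a reduction to linear contextual bandits. For that problem, Liu et al. [15] also give an exponential-time algorithm with $\tilde O(K\sqrt T)$ pseudo-regret. All of these analyses need a draw that the adversary cannot see. We match or improve these rates against the stronger adversary, and we recover the secret model as a special case (Corollary 5.5). Balcan et al. [6] study a different variant, in which the context predicts the follower's type.

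Replacing randomization by an observed signal is known as *purification* [11, 3]. The classical results concern a single game with a known signal distribution. Gossner and Vieille [12] study repeated games in which a player accumulates entropy from a private source. Our leader cannot do so, since past contexts are public. The closest learning result is due to Noarov and Roth [16], who derandomize multicalibrated predictors by fixing one seed in each cell of a sample-defined partition. We borrow this kind of partition. In their batch problem the obstruction from atoms can be overcome, whereas in ours it has an unavoidable price.

Our rounding step adapts the sub-isotropic walks of Bansal and Garg [8] and Bansal [7]. We estimate $\mathrm{disc}_K$ using Ambrus and Bozzai's colorful version [1] of Spencer's theorem [18]. The bandit analysis uses the leave-one-out argument for leverage scores of Cohen et al. [9], and optimistic bonuses in the style of Auer et al. [2].

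## 2 Setting and background

**Notation.** We write $[K]=\{1,\dots,K\}$, $v[i]$ for the $i$-th coordinate of a vector, and $\Delta(\cdot)$ for the set of distributions on a finite set. For a measure $P$ and a function $g$, we write $Pg=\int g\,dP$. Throughout, $2\le K\le T$ and $T\ge3$. Logarithms are natural and asymptotic notation hides universal constants. Proofs are in the appendices.

**Our setting.** A game consists of a Borel context space $\mathcal Z\subseteq\mathbb R^d$, finite action sets $\mathcal A$ and $\mathcal A_f$, and Borel utilities $u,u_1,\dots,u_K:\mathcal Z\times\mathcal A\times\mathcal A_f\to[0,1]$ for the leader and the $K$ follower types. The leader knows the game. Utilities extend linearly to mixed strategies $x\in\Delta(\mathcal A)$. Type $i$ plays a best response $b_i(z,x)$, breaking ties in a fixed known order.

A *policy* is a Borel map $\pi:\mathcal Z\to\Delta(\mathcal A)$. Its utility vector at $z$ and its mean utility vector are
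$$\phi_\pi(z)=\big(u(z,\pi(z),b_i(z,\pi(z)))\big)_{i\in[K]}\in[0,1]^K,\qquad U(\pi)=P\phi_\pi .$$
A *lottery* is a finitely supported distribution over policies. Functions of policies extend to lotteries by averaging. A lottery is generally not equivalent to the average of its policies, because averaging changes the follower's response.

**Definition 2.1 (Announced policies).** Round $t$ proceeds as follows.

1. The leader selects a policy $\pi_t$, possibly at random, and announces it.
2. The adversary selects $f_t\in[K]$, knowing $P$, the history, $\pi_t$, and every coin the leader has flipped.
3. A context $z_t\sim P$ is drawn independently. The leader commits to $\pi_t(z_t)$ and earns $y_t=\phi_{\pi_t}(z_t)[f_t]$.
4. The leader observes $f_t$ (*full feedback*) or only the follower's action (*bandit feedback*). In either case it knows $z_t$ and can compute $y_t$.

**Definition 2.2 (Regret).** $R(T)=\sup_\pi\sum_{t=1}^TU(\pi)[f_t]-\sum_{t=1}^Ty_t$.

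The benchmark is the best policy given $P$ and the realized followers, evaluated on a fresh context. We bound $\mathbb E[R(T)]$ with the supremum inside the expectation.

**Definition 2.3 (Heavy mass and discrepancy).** Let $\zeta_1,\zeta_2,\dots$ be the atoms of $P$, with masses $p_1\ge p_2\ge\cdots$, padded with zeros if necessary. Set $\mathrm{mass}_K(P)=\sum_{j\le K}p_j$ and
$$\mathrm{disc}_K(P)=\sup\ \min_{v_1\in V_1,\dots,v_K\in V_K}\ \max_{i\in[K]}\ \sum_{j=1}^Kp_j\,(w_j-v_j)[i].$$
The supremum is over nonempty finite sets $V_j\subseteq[0,1]^K$ and points $w_j\in\operatorname{conv}V_j$.

**Proposition 2.4.** *Let $\sigma=(\sum_{j\le K}p_j^2)^{1/2}$. For a universal constant $C$,*
$$\sigma/4\ \le\ \mathrm{disc}_K(P)\ \le\ \min\{\mathrm{mass}_K(P),\ \sigma\sqrt{\log K},\ C\sqrt K\,p_1\}.$$
*In particular, $\mathrm{disc}_K(P)=\Theta(\sqrt K/M)$ when $P$ is uniform on $M\ge K$ contexts.*

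**Policies induced by weights.** We use the policies $\pi^\omega$ of [13]. At a context $z$, the simplex splits into finitely many convex regions on which every type's response is constant. Let $\mathcal E_z$ contain, for each vertex of the closure of each region, a point of that region within $\ell_1$-distance $1/T$. For $\omega\in\mathbb R_+^K$, let $\pi^\omega(z)$ maximize the $\omega$-weighted utility over $\mathcal E_z$. These choices can be made semialgebraically in $\omega$ and the payoffs, so they are Borel. Since utility is linear on each region, for all $z$, $\omega'$ and $\pi$,
$$\langle\phi_{\pi^\omega}(z),\omega\rangle\ge\langle\phi_{\pi^{\omega'}}(z),\omega\rangle,\qquad \langle\phi_{\pi^\omega}(z),\omega\rangle\ge\langle\phi_\pi(z),\omega\rangle-\|\omega\|_1/T. \tag{1}$$

## 3 On the impossibility of no-regret learning with atoms

We first show that any atom can be exploited. Both results in this section hold even if the leader knows $P$.

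**Theorem 3.1.** *Fix $P$ and $\epsilon>0$.*

1. *There is a game in which every leader can be forced to have $\mathbb E[R(T)]\ge T(\mathrm{disc}_K(P)-\epsilon)$ under full feedback.*
2. *There is a game in which every leader can be forced to have $\mathbb E[R(T)]\ge T\,\mathrm{mass}_K(P)/8$ under bandit feedback.*

The two bounds have different causes. In the first, the policy must make one choice per atom, and the adversary sends the type against which these choices are least balanced. In the second, a policy can test only one hypothesis per atom. The adversary sends an exploitable follower only when the announced policy would fail to detect it.

The usual statistical obstacles also remain. The first bound below is known for Stackelberg games [17], and the second adapts the hypercube construction of [10]. We include a short joint proof.

**Proposition 3.2.** *For every $P$, there is a game in which every leader can be forced to have expected regret $\Omega(\sqrt{KT})$ under full feedback and $\Omega(\min\{T,K\sqrt T\})$ under bandit feedback.*

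## 4 Replacing secrecy with side information

### 4.1 Rounding a lottery to a policy

Fix a round $t\ge3$ and let $n=\lfloor(t-1)/2\rfloor$. Using a Borel injection, regard contexts as real numbers. The contexts $z_1,\dots,z_n$ partition the line into at most $T$ *cells* $C_j$. Each distinct observed value is a *singleton* cell, and each remaining open interval is a *gap*. Let $\hat P$ be the empirical distribution of the second sample $z_{n+1},\dots,z_{2n}$, and define
$$m_j=\hat P(C_j),\qquad a_j(\pi)=P(\mathbf 1_{C_j}\phi_\pi),\qquad \hat a_j(\pi)=\hat P(\mathbf 1_{C_j}\phi_\pi),$$
$$\varepsilon_j=|P(C_j)-m_j|+P(C_j)\,\mathbf 1\{C_j\text{ is a gap}\}.$$

**Lemma 4.1.** *For every cell and policy, $\|a_j(\pi)-\hat a_j(\pi)\|_\infty\le\varepsilon_j$. Moreover $\mathbb E\|\varepsilon\|_2\le3/\sqrt n$. For any $L>0$, the probability that some gap has $P$-mass above $L/n$ is at most $(n+1)e^{-L}$.*

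The sum of the $\varepsilon_j$ need not tend to zero, so a policy that is balanced under $\hat P$ may be badly unbalanced under $P$. We therefore round by a random walk. Its steps preserve empirical utility exactly, and they are uncorrelated enough for the estimation errors to add in $\ell_2$. Such steps exist by the following form of a result of [8].

**Lemma 4.2.** *For any $g_1,\dots,g_{2K}\in\mathbb R^K$, there is a random vector $\xi\not\equiv0$, uniform on a symmetric list of $4K$ vectors, such that $\sum_j\xi_jg_j=0$ always and*
$$\mathbb E\langle c,\xi\rangle^2\le2\sum_jc_j^2\,\mathbb E\xi_j^2\qquad\text{for all }c\in\mathbb R^{2K}.$$

> **Algorithm 1: Round$(\rho,G)$, for a lottery $\rho$ and a set of cells $G$**
>
> 1. Set $\lambda_j=\rho$ for $j\in G$. Call $j$ *fractional* if $\lambda_j$ is not a point mass.
> 2. While there are at least $2K$ fractional cells:
>    - Select $2K$ of them. For each, let $d_j$ be the difference of the point masses at two policies in the support of $\lambda_j$.
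>    - Apply Lemma 4.2 to the vectors $\hat a_j(d_j)$. Scale $\xi$ by the largest constant for which every outcome keeps all $\lambda_j+\xi_jd_j$ nonnegative.
>    - Draw $\xi$ and set $\lambda_j\leftarrow\lambda_j+\xi_jd_j$.
> 3. On the set $F$ of remaining fractional cells, choose $\psi_j\in\operatorname{supp}\rho$ to minimize $\max_i\sum_{j\in F}(\hat a_j(\lambda_j)-\hat a_j(\psi_j))[i]$.
> 4. For $j\in G\setminus F$, let $\psi_j$ be the policy supporting $\lambda_j$. Return the rule that follows $\psi_j$ on $C_j$.

**Lemma 4.3.** *For every realization of the two samples, every $\rho$ and every $G$, Algorithm 1 terminates almost surely. In expectation over its own coins,*
$$\mathbb E\max_{i\in[K]}\sum_{j\in G}\big(a_j(\rho)-a_j(\psi_j)\big)[i]\le\mathrm{disc}_K(P)+6\sqrt K\,\|\varepsilon\|_2 .$$

The maximum over types is inside the expectation, so the output can safely be announced. Since the lemma holds for every realization of the samples, $\rho$ may depend on them arbitrarily.

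### 4.2 Learning under full feedback

It remains to supply good lotteries. We use follow-the-perturbed-leader [14]. Let $N_t\in\mathbb N^K$ count the types seen in the first $t$ rounds. Here and in Section 5, the first two policies are arbitrary.

> **Algorithm 2: Announced policies, full feedback**
>
> In round $t\ge3$:
> 1. Draw $\chi_1,\dots,\chi_T$ independently and uniformly from $[0,\sqrt{T/K}]^K$.
> 2. Let $\rho_t$ be uniform over the policies $\pi^{N_{t-1}+\chi_k}$, $k\in[T]$.
> 3. Announce Round$(\rho_t,\text{all cells})$.

**Theorem 4.4.** *For every game, context distribution and adversary, Algorithm 2 satisfies*
$$\mathbb E[R(T)]\le T\,\mathrm{disc}_K(P)+O(\sqrt{KT}).$$

By Theorem 3.1, the coefficient of $T$ cannot be lowered for any $P$.

## 5 Extension to bandit feedback

Algorithm 1 preserves a lottery's utility, but it need not preserve the information that the lottery would gather. We handle this by splitting the cells at random. On one half we sample policies independently, which provides information. On the other half we repair the resulting imbalance in utility.

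Let $\Pi=\{\pi^\omega:\omega\in\Delta([K]),\ T\omega\in\mathbb N^K\}$, so that $|\Pi|\le(T+1)^K$. Write $\hat U(\pi)=\hat P\phi_\pi$. We omit the index $t$ on quantities that are rebuilt in each round.

> **Algorithm 3: Announced policies, bandit feedback**
>
> Let $\eta=1/(7\sqrt T)$ and let $q$ be uniform on $\Pi$. In round $t\ge3$, set $\gamma=\log T/\sqrt t$ and proceed as follows.
>
> 1. *Sample.* Put each cell in $H$ or $G$ by a fair coin. For $j\in H$, draw $\psi_j\sim q$ independently. Let $v(z)=\phi_{\psi_j}(z)$ on each such cell $C_j$, and $v(z)=0$ elsewhere.
> 2. *Repair.* Choose $\rho\in\Delta(\Pi)$ to minimize $\Lambda=\max_i\big(\hat U(q)-\hat Pv-\sum_{j\in G}\hat a_j(\rho)\big)[i]$.
> 3. *Announce* the policy that follows $\psi_j$ on $C_j$ for $j\in H$, and Round$(\rho,G)$ elsewhere.
> 4. *Estimate.* Let $S=\hat P(vv^\top)$. For each $\pi\in\Pi$, compute
> $$\beta(\pi)=\max_{\|\theta\|_1\le1}\Big\{\langle\hat U(\pi),\theta\rangle-\frac{\theta^\top S\theta}{2\gamma}\Big\}$$
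> and a maximizer $\theta_\pi$. After observing $z_t$ and $y_t$, set $X(\pi)=\langle v(z_t),\theta_\pi\rangle\,y_t/\gamma$.
> 5. *Update.* Multiply $q(\pi)$ by $\exp(\eta(X(\pi)+6\beta(\pi)))$ and renormalize.

The bonus $\beta(\pi)\in[0,1]$ measures how poorly the announced policy explores on behalf of $\pi$. It controls both the bias and the variance of $X(\pi)$.

The costs of exploring and of repairing are both bounded by one fact: in dimension $K$, a random half of a collection of matrices covers all but $O(K)$ of them on average.

**Lemma 5.1.** *Let $B_1,\dots,B_J$ be independent random positive semidefinite $K\times K$ matrices, with independent copies $B_j'$. Let $H\subseteq[J]$ be uniformly random and independent of them, and let $Q=\delta I+\sum_{j\in H}B_j$ with $\delta>0$. Then*
$$\sum_j\mathbb E\min\{1,\operatorname{tr}(Q^{-1}B_j')\}\le4K.$$

**Lemma 5.2.** *Let $\hat s$ be the sum of the $K$ largest $m_j$. Conditionally on the history before the round,*
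$$\mathbb E\,\beta(q)\le4\hat s+4\gamma K\qquad\text{and}\qquad\mathbb E\,\Lambda\le4\hat s+K/T.$$

We must also transfer second moments from $\hat P$ to $P$. Define
$$\Gamma=\sup_{\|\theta\|_1,\|\theta'\|_1\le1}\Big\{(P-\hat P)\big(\langle v,\theta\rangle\langle v,\theta'\rangle\big)-\tfrac12P\langle v,\theta\rangle^2\Big\}.$$
A union bound over all possible $v$ is too expensive, since $v$ can use a different policy in every cell. Nor is $v$ independent of $\hat P$, since $q$ depends on past contexts. We instead bound an exponential moment through an expression that is linear in $q$. It then suffices to control individual policies.

**Lemma 5.3.** $\mathbb E\,\Gamma=O(K\log^2T/n)$.

**Theorem 5.4.** *For every game, context distribution and adversary, Algorithm 3 satisfies*
$$\mathbb E[R(T)]=O\big(K\sqrt T\log T+T\,\mathrm{mass}_K(P)\big).$$

A leader who does have secret coins can append a private uniform random number to each context. This leaves payoffs unchanged and removes all atoms, which gives the following.

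**Corollary 5.5.** *If the leader may randomize after the follower is selected, then for every $P$ it can achieve expected regret $O(\sqrt{KT})$ under full feedback and $O(K\sqrt T\log T)$ under bandit feedback. Both bounds hold against adaptive adversaries and for context-dependent followers.*

## 6 Conclusion

Random side information lets a leader learn against an adversary who sees every commitment in advance. The remaining cost is determined by the $K$ most likely contexts, and it can be a factor of order $\sqrt K$ larger when follower types go unobserved. Besides the $\log T$ gap in Theorem 5.4, we leave two questions open.

1. **Small action sets.** The games in Theorem 3.1 use many leader actions. With a bounded number of actions, a follower's response may be more informative, and the bandit price may be smaller.
2. **Computation.** Our guarantees are information-theoretic. Algorithm 1 ends with an exhaustive search, and Algorithm 3 enumerates $\Pi$. We do not know whether the bandit rate can be achieved with polynomially many calls to an offline Stackelberg solver and polynomial additional time.

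## A Appendix for Section 2: Setting and background

**Proof of Proposition 2.4.** The bound by $\mathrm{mass}_K(P)$ is immediate. For the second upper bound, draw the $v_j\in V_j$ independently with means $w_j$. By Hoeffding's lemma, each coordinate of $\sum_jp_j(w_j-v_j)$ is subgaussian with variance proxy $\sigma^2/4$. The expected maximum is thus at most $\sigma\sqrt{\log K}$.

For the third, we use [1, Theorem 1.5]: if $V_1',\dots,V_n'\subseteq[-1,1]^K$ and $0\in\sum_j\operatorname{conv}V_j'$, then some choice of $v_j'\in V_j'$ has $\|\sum_jv_j'\|_\infty\le C\sqrt K$. When $p_1>0$, apply this to $V_j'=(p_j/p_1)(w_j-V_j)$. The case $p_1=0$ is trivial.

For the lower bound, let $m$ be the largest power of two with $2m\le K$, and let $(h_{ij})$ be an $m\times m$ Hadamard matrix. Index $2m$ coordinates by $(i,s)\in[m]\times\{\pm1\}$ and set the others to zero. For $j\le m$, let $V_j$ consist of the two vectors $((1+s\,e_jh_{ij})/2)_{(i,s)}$ with $e_j=\pm1$, and let $w_j$ be their midpoint. For $j>m$, let $V_j=\{0\}$. For any signs, orthogonality and $4m>K$ give
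$$\frac12\max_i\Big|\sum_{j\le m}h_{ij}p_je_j\Big|\ge\frac12\Big(\sum_{j\le m}p_j^2\Big)^{1/2}\ge\frac\sigma4.\qquad\square$$

## B Appendix for Section 3: On the impossibility of no-regret learning with atoms

Since $z_t$ is drawn after $\pi_t$ and $f_t$ are fixed, $\mathbb Ey_t=\mathbb E\,U(\pi_t)[f_t]$. We use this identity in all remaining proofs.

**Proof of Theorem 3.1.** *Part 1.* Take sets $V_j$ and points $w_j$ within $\epsilon$ of the supremum in Definition 2.3. Write $V_j=\{v_{j,1},\dots,v_{j,N}\}$, allowing repetitions.

Let $\mathcal A=[N]$ and $\mathcal A_f=\{0\}\cup([K]\times[N])$. Action $0$ pays every follower $1/2$ and wins ties. Action $(i,k)$ pays the follower $1$ if its type is $i$ and the leader plays $k$, and pays $0$ otherwise. Thus type $i$ plays $(i,k)$ if $x[k]>1/2$, and plays $0$ if there is no such $k$. The leader earns $v_{j,k}[i]$ when the context is $\zeta_j$ with $j\le K$ and the follower plays $(i,k)$. Otherwise the leader earns $0$.

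For every policy, $\phi_\pi(\zeta_j)\in V_j\cup\{0\}$. Hence $U(\pi)\le\sum_jp_jv_j$ coordinatewise for some $v_j\in V_j$. Put $w=\sum_jp_jw_j$. After seeing $\pi_t$, the adversary can therefore select $f_t$ with
$$U(\pi_t)[f_t]\le w[f_t]-\mathrm{disc}_K(P)+\epsilon.$$
On the other hand, $w$ is a convex combination of vectors $U(\pi)$. So the benchmark is at least $\sum_tw[f_t]$.

*Part 2.* For $K=2$ the claim follows from Part 1 and Proposition 2.4. For $K\ge3$, let $m=\lfloor(K-1)/2\rfloor\ge K/4$ and $\mathcal A=[2m]$. The follower either attacks or retreats, and the leader earns $1$ for a retreat and $0$ for an attack. Attacking pays the follower $1/2$ and wins ties. Retreating pays type $i\le2m$ utility $1$ if the leader plays $i$ and the context is one of $\zeta_1,\dots,\zeta_m$. In all other cases it pays $0$. In particular, type $K$ always attacks.

Say that $\pi$ *covers* $i$ if $\pi(\zeta_j)[i]>1/2$ for some $j\le m$. A policy covers at most $m$ types. The adversary draws $i^*$ uniformly from $[2m]$ once. It sends type $K$ when $\pi_t$ covers $i^*$, and type $i^*$ otherwise.

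Every follower then attacks. So the leader earns nothing, and its policies are independent of $i^*$. Consequently $\Pr(f_t=i^*)\ge1/2$ for every $t$. The policy that always plays $i^*$ has mean utility $\sum_{j\le m}p_j\ge\mathrm{mass}_K(P)/4$ against type $i^*$, which proves the claim. $\square$

**Proof of Proposition 3.2.** Let $m=\lfloor K/2\rfloor$ and $\mathcal A=[m+1]$, and use $2m$ of the types, indexed by $(i,s)\in[m]\times\{\pm1\}$. Take the attack-or-retreat game above, except that retreating now pays type $(i,s)$ expected utility $\frac12+\frac s2(x[i]-\frac1{2m})$ at every context. With $e_i=\operatorname{sign}(x[i]-\frac1{2m})$, this type retreats exactly when $s=e_i$. Every $e\in\{\pm1\}^m$ is feasible.

Draw $\nu$ uniformly from $\{\pm1\}^m$. Then draw types i.i.d. with probabilities $(1+\epsilon s\nu_i)/(2m)$, where $\epsilon\le1/2$. The retreat probability is
$$\mu=\frac1{2m}\sum_i(|e_i|+\epsilon e_i\nu_i).$$
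Relative to playing $e=\nu$, the leader loses at least $\frac\epsilon m|\{i:e_i\ne\nu_i\}|$.

Condition on the contexts and the leader's coins. Let $\kappa$ be the average, over $\nu$ and $i$, of the KL divergence from the law of the feedback under $\nu$ to its law with $\nu_i$ flipped. If $\kappa\le1/2$, Pinsker's and Jensen's inequalities show that the average total variation distance is at most $1/2$. In each round, $e_i\ne\nu_i$ then has average probability at least $1/4$, so the regret is at least $\epsilon T/4$.

Under full feedback, $\kappa=T\frac\epsilon m\log\frac{1+\epsilon}{1-\epsilon}\le4T\epsilon^2/m$. Take $\epsilon=\sqrt{m/(8T)}$.

Under bandit feedback, consider a round with $k\ge1$ nonzero signs, since rounds with $k=0$ reveal nothing. Then $\mu\in[k/(4m),3/4]$ for every $\nu$. Flipping $\nu_i$ changes $\mu$ by $\epsilon/m$ for $k$ indices and leaves it unchanged for the others. Bounding KL by $\chi^2$, each of these $k$ indices contributes at most $16\epsilon^2/(mk)$. The chain rule gives $\kappa\le16T\epsilon^2/m^2$. Take $\epsilon=\min\{1/2,m/\sqrt{32T}\}$. $\square$

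## C Appendix for Section 4: Replacing secrecy with side information

**Proof of Lemma 4.1.** On a singleton, $a_j-\hat a_j$ is $P(C_j)-m_j$ times a vector in $[0,1]^K$. On a gap, both vectors have coordinates in $[0,\max\{P(C_j),m_j\}]\subseteq[0,\varepsilon_j]$.

Generate the first sample by applying the quantile function of $P$ to $n$ independent uniform variables. The mass of each gap is then at most the corresponding spacing of the uniform order statistics. Each of the $n+1$ spacings exceeds $x\in[0,1]$ with probability $(1-x)^n$. This gives the tail bound, and shows that the expected sum of squared spacings is $2/(n+2)$. Also $\mathbb E\sum_j(P(C_j)-m_j)^2\le1/n$. By the triangle and Jensen inequalities, $\mathbb E\|\varepsilon\|_2\le(1+\sqrt2)/\sqrt n$. $\square$

**Proof of Lemma 4.2.** The subspace $W=\{\xi:\sum_j\xi_jg_j=0\}$ has dimension at least $K$. We claim that some $X\succeq0$ of trace one, with range in $W$, satisfies $X\preceq2\operatorname{diag}X$.

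Otherwise, the minimax theorem gives $Y\succeq0$ with $\langle Y-2\operatorname{diag}Y,X\rangle>0$ for every trace-one $X\succeq0$ with range in $W$. By compactness we may perturb $Y$ to be positive definite. With $D=\operatorname{diag}Y$, we have $w^\top Yw>2w^\top Dw$ for all nonzero $w\in W$. So the positive definite matrix $D^{-1/2}YD^{-1/2}$ has at least $K$ eigenvalues above $2$. Its trace is $2K$, a contradiction.

Write $X=\sum_{k=1}^{2K}x_kx_k^\top$ with $x_k\in W$, and let $\xi$ be uniform on the list $\pm x_1,\dots,\pm x_{2K}$. $\square$

**Proof of Lemma 4.3.** Supports never grow, and each iteration shrinks one with probability at least $1/(4K)$. So the loop terminates almost surely.

*The walk.* Fix a type $i$. Each $M_j=(a_j-\hat a_j)(\lambda_j)[i]$ is a martingale bounded in absolute value by $\varepsilon_j$. By Lemma 4.2, in each iteration the conditional variance of the increment of $\sum_jM_j$ is at most twice the sum of the conditional variances of the individual increments. Summing over iterations, at termination
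$$\operatorname{Var}\Big(\sum_jM_j\Big)\le2\sum_j\operatorname{Var}(M_j)\le2\|\varepsilon\|_2^2.$$
The walk leaves $\sum_j\hat a_j(\lambda_j)$ unchanged. Summing the variance bound over $i$ therefore yields
$$\mathbb E\Big\|\sum_{j\in G}\big(a_j(\rho)-a_j(\lambda_j)\big)\Big\|_\infty\le\sqrt{2K}\,\|\varepsilon\|_2. \tag{2}$$

*The last cells.* The Shapley–Folkman lemma says that a point in a sum of convex hulls in $\mathbb R^K$ has a representation in which all but at most $K$ summands lie in the original sets. So we may rewrite $\sum_{j\in F}\hat a_j(\lambda_j)$ using at most $K$ fractional cells.

For these cells, write $\hat a_j(\pi)=m_j\bar\phi_j(\pi)$ with $\bar\phi_j(\pi)\in[0,1]^K$. Let $r_j=P(C_j)$ for a singleton and $r_j=0$ for a gap, so that $|m_j-r_j|\le\varepsilon_j$. Relabel these cells in decreasing order of $r_j$. Then $r_j\le p_j$. Apply Definition 2.3 to the sets
$$V_j=\{(r_j/p_j)\bar\phi_j(\pi):\pi\in\operatorname{supp}\rho\},$$
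where $0/0=0$ and unused sets are $\{0\}$. This shows that the minimum in Step 3 is at most $\mathrm{disc}_K(P)+\sum_{j\in F}\varepsilon_j$.

Replacing $\hat a_j$ by $a_j$ costs at most $2\sum_{j\in F}\varepsilon_j$ more, and $\sum_{j\in F}\varepsilon_j\le\sqrt{2K}\|\varepsilon\|_2$. Together with (2), the total is at most $\mathrm{disc}_K(P)+4\sqrt{2K}\|\varepsilon\|_2$. $\square$

**Proof of Theorem 4.4.** Let $\mathrm{OPT}=\sup_\pi\sum_tU(\pi)[f_t]$ and $L=\sqrt{T/K}$, and let $\chi$ be uniform on $[0,L]^K$. Fix any sequence of followers. Induction on the number of rounds, using the first part of (1), gives the be-the-leader inequality
$$\langle U(\pi^\chi),\chi\rangle+\sum_tU(\pi^{N_t+\chi})[f_t]\ge\langle U(\pi^{N_T+\chi}),N_T+\chi\rangle.$$
By both parts of (1), the right side is at least $\langle U(\pi^{N_T}),N_T\rangle\ge\mathrm{OPT}-1$. The first term on the left is at most $KL$. The laws of $N_t+\chi$ and $N_{t-1}+\chi$ are at total variation distance $1/L$. Thus $w_t=\mathbb E_\chi U(\pi^{N_{t-1}+\chi})$ satisfies
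$$\sum_tw_t[f_t]\ge\mathrm{OPT}-1-2\sqrt{KT}.$$
This holds for every sequence, however it was chosen.

For $t\ge3$, a variance bound gives $\mathbb E\|w_t-U(\rho_t)\|_\infty\le\sqrt{K/T}$. Lemmas 4.1 and 4.3 then give
$$\mathbb E\max_i\,(w_t-U(\pi_t))[i]\le\mathrm{disc}_K(P)+\sqrt{K/T}+18\sqrt{K/n}.$$
Summing over $t$, and charging at most $2$ for the first two rounds, completes the proof. $\square$

## D Appendix for Section 5: Extension to bandit feedback

**Proof of Lemma 5.1.** Let $Q_j=\delta I+\sum_{k\in H\setminus\{j\}}B_k$. If $Q_j^{-1/2}B_jQ_j^{-1/2}$ has eigenvalues $\mu_k$ with sum $\ell$, then
$$\operatorname{tr}((Q_j+B_j)^{-1}B_j)=\sum_k\frac{\mu_k}{1+\mu_k}\ge\frac\ell{1+\ell}\ge\frac12\min\{1,\ell\}.$$
The event $j\in H$ is independent of $(Q_j,B_j)$, so
$$K\ge\mathbb E\sum_{j\in H}\operatorname{tr}(Q^{-1}B_j)\ge\frac14\sum_j\mathbb E\min\{1,\operatorname{tr}(Q_j^{-1}B_j)\}.$$
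Finally, $(Q_j,B_j)$ has the same law as $(Q_j,B_j')$, and $Q_j\preceq Q$. $\square$

**Proof of Lemma 5.2.** Ignore cells with $m_j=0$. Note that if numbers $\tau_j\in[0,1]$ sum to at most $4K$, then
$$\sum_jm_j\tau_j\le4\hat s. \tag{3}$$

*Exploration.* Let $B_j(\pi)=\hat a_j(\pi)\hat a_j(\pi)^\top/m_j$ and $Q=\delta I+\sum_{j\in H}B_j(\psi_j)$. Jensen's inequality within each cell gives $Q\preceq\delta I+S$. Since $\sum_jm_j=1$,
$$\begin{aligned}
\beta(\pi)&\le\frac\delta{2\gamma}+\sum_j\max_{\|\theta\|_1\le1}\Big\{\langle\hat a_j(\pi),\theta\rangle-\frac{m_j}{2\gamma}\theta^\top Q\theta\Big\}\\
&\le\frac\delta{2\gamma}+\sum_j\min\Big\{m_j,\ \frac\gamma2\operatorname{tr}(Q^{-1}B_j(\pi))\Big\}\\
&\le\frac\delta{2\gamma}+\sum_j(m_j+\gamma)\min\{1,\operatorname{tr}(Q^{-1}B_j(\pi))\}.
\end{aligned}$$
The second line drops either the quadratic term or the constraint. Average over an independent $\pi\sim q$, apply Lemma 5.1 and (3), and let $\delta\to0$.

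*Repair.* By the minimax theorem,
$$\Lambda=\max_{\theta\in\Delta([K])}\min_{\pi\in\Pi}\Big\{\sum_{j\in H}\langle\hat a_j(q)-\hat a_j(\psi_j),\theta\rangle-\sum_{j\in G}\langle\hat a_j(\pi)-\hat a_j(q),\theta\rangle\Big\}.$$
Given $\theta$, choose a grid point $\omega$ with $\|\omega-\theta\|_1\le K/T$. By (1), the single policy $\pi^\omega$ maximizes $\langle\hat a_j(\cdot),\theta\rangle$ over $\Pi$ to within $m_jK/T$, simultaneously for all $j$.

A random variable $Y\in[0,m]$ satisfies $\operatorname{Var}Y\le(\max Y-\mathbb EY)\,\mathbb EY\le m(\max Y-\mathbb EY)$. Now put $B_j=\operatorname{Cov}_{\pi\sim q}(\hat a_j(\pi))/m_j$. It follows that
$$\max_{\pi\in\Pi}\langle\hat a_j(\pi)-\hat a_j(q),\theta\rangle\ge\theta^\top B_j\theta.$$
With $Q=\delta I+\sum_{j\in G}B_j$, we obtain
$$\Lambda\le\frac KT+\delta+\max_{\theta\in\Delta([K])}\Big\{\sum_{j\in H}\langle\hat a_j(q)-\hat a_j(\psi_j),\theta\rangle-\theta^\top Q\theta\Big\}.$$

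Condition on $H$ and let $\ell_j=\operatorname{tr}(Q^{-1}B_j)$. Each cell of $H$ with $\ell_j>1$ contributes at most $m_j$. Let $g$ be the sum of $\hat a_j(q)-\hat a_j(\psi_j)$ over the other cells of $H$. The rest of the expression is at most $\frac14g^\top Q^{-1}g$. The summands of $g$ are independent and centered, so this has expectation $\frac14\sum_{j\in H:\ell_j\le1}m_j\ell_j$. Hence
$$\mathbb E\Lambda\le K/T+\delta+\sum_jm_j\,\mathbb E\min\{1,\ell_j\}.$$
Apply Lemma 5.1 to the deterministic matrices $B_j$ and the uniformly random set $G$. Then use (3) and let $\delta\to0$. $\square$

**Proof of Lemma 5.3.** Let $\mathcal N$ be a $1/T$-net of the $\ell_1$ unit ball with $|\mathcal N|\le(3T)^K$. For $\pi\in\Pi$ and $\vartheta=(\theta,\theta')\in\mathcal N^2$, put $g=\langle\phi_\pi,\theta\rangle\langle\phi_\pi,\theta'\rangle\in[-1,1]$ and
$$W_j(\pi,\vartheta)=n(P-\hat P)(\mathbf 1_{C_j}g)-\frac n2P(\mathbf 1_{C_j}g^2).$$
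Moving to the net changes the expression defining $\Gamma$ by at most $5/T$. Since $g^2\le\langle\phi_\pi,\theta\rangle^2$,
$$n\Gamma\le5+\max_\vartheta\sum_{j\in H}W_j(\psi_j,\vartheta). \tag{4}$$

*Step 1: no cell contributes much.* Let $L=6\log T$ and $\mu_j=nP(C_j)$. Call the samples *good* if $\mu_j\le L$ for every gap and $|nm_j-\mu_j|\le\sqrt{\mu_jL}+L$ for every cell. By Lemma 4.1 and Bernstein's inequality, they fail to be good with probability at most $Te^{-L}+2Te^{-L/2}\le1/T$.

For good samples, a singleton has $W_j\le(\sqrt{\mu_jL}+L)|g|-\mu_jg^2/2\le3L/2$, and a gap has $W_j\le\mu_j+nm_j\le4L$. Set $\kappa=1/(8L)$ and
$$Y_j(\pi,\vartheta)=\min\{e^{\kappa W_j(\pi,\vartheta)}-1,\ 1\}\in[-1,1].$$
For good samples the truncation is inactive.

*Step 2: a fixed policy.* Fix the first sample, $\pi$ and $\vartheta$. Temporarily replace $n\hat P$ by a Poisson process of intensity $nP$. The $W_j$ are then independent. For $0\le s\le1/2$,
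$$\log\mathbb Ee^{sW_j}=nP\Big(\mathbf 1_{C_j}\big(e^{-sg}-1+sg-\tfrac s2g^2\big)\Big)\le0,$$
because $e^x\le1+x+x^2$ for $|x|\le1$. Taking $s=2\kappa$ gives $\mathbb E(1+Y_j)^2\le1$. Therefore
$$\mathbb Ee^{Y_j/2}\le1+\tfrac14\mathbb E(2Y_j+Y_j^2)\le1.$$
The process has exactly $n$ points with probability at least $1/(e\sqrt n)$, and conditionally on this it is an i.i.d. sample. So for the actual sample, $\mathbb E\exp(\frac12\sum_jY_j)\le e\sqrt n$. By Jensen's inequality, $Z=\max_{\pi,\vartheta}(\sum_jY_j(\pi,\vartheta))_+$ satisfies
$$\mathbb EZ\le2\log(1+e\sqrt n\,|\Pi||\mathcal N|^2)=O(K\log T).$$

*Step 3: an arbitrary lottery.* Condition on the history before the round, which fixes $q$, and suppose the samples are good. The cells are treated independently, so for each $\vartheta$,
$$\mathbb E\exp\Big(\kappa\sum_{j\in H}W_j(\psi_j,\vartheta)\Big)=\prod_j\Big(1+\frac12\sum_\pi q(\pi)Y_j(\pi,\vartheta)\Big)\le\exp\Big(\frac12\sum_\pi q(\pi)\sum_jY_j(\pi,\vartheta)\Big)\le e^{Z/2}.$$
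The conditional expectation of the maximum in (4) is thus at most $(Z/2+2\log|\mathcal N|)/\kappa$. When the samples are not good, use $\Gamma\le2$. Taking expectations gives $n\,\mathbb E\Gamma=O(K\log^2T)$. $\square$

**Proof of Theorem 5.4.** Sums over $t$ start at $3$. Let $\mathbb E_t$ condition on everything that precedes the draw of $z_t$, including $\pi_t$ and $f_t$. Let $D=\max_{\pi\in\Pi}\|U(\pi)-\hat U(\pi)\|_\infty$. Hoeffding's inequality and Lemma 4.1 give
$$\mathbb ED=O\Big(\sqrt{\tfrac{K\log T}n}\Big),\qquad\mathbb E\hat s\le\mathrm{mass}_K(P)+\sqrt K\,\mathbb E\|\varepsilon\|_2\le\mathrm{mass}_K(P)+3\sqrt{\tfrac Kn}. \tag{5}$$

*Step 1: bias and variance.* Fix $\pi$ and write $\theta=\theta_\pi$. By first-order optimality, $\theta$ maximizes the inner product with $\hat U(\pi)-S\theta/\gamma$ over the $\ell_1$ unit ball. Hence
$$\beta(\pi)=\|\hat U(\pi)-S\theta/\gamma\|_\infty+\theta^\top S\theta/(2\gamma).$$
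In the definition of $\Gamma$, take first $\theta'=\theta$ and then $\theta'$ equal to either signed coordinate vector for $f_t$. This gives
$$P\langle v,\theta\rangle^2\le2\theta^\top S\theta+2\Gamma,\qquad\big|P(\langle v,\theta\rangle v[f_t])-(S\theta)[f_t]\big|\le\theta^\top S\theta+2\Gamma.$$
Whenever $v(z_t)\ne0$, we have $y_t=v(z_t)[f_t]$. Consequently,
$$|\mathbb E_tX(\pi)-U(\pi)[f_t]|\le D+2\beta(\pi)+2\Gamma/\gamma,\qquad\gamma\,\mathbb E_tX(\pi)^2\le4\beta(\pi)+2\Gamma/\gamma. \tag{6}$$

*Step 2: the lotteries have low regret.* Let $r=X+6\beta$. Our parameters satisfy $\eta\le\min\{1,\gamma\}/7$, $\eta|X|\le1$ and $\eta|r|\le1$. By (6),
$$U(\pi)[f_t]-r(\pi)\le\big(\mathbb E_tX(\pi)-X(\pi)-\eta\,\mathbb E_tX(\pi)^2\big)+D+4\Gamma/\gamma.$$
The exponential of $\eta$ times the running sum of the terms in parentheses is a supermartingale, since $e^x\le1+x+x^2$ for $|x|\le1$. Summing these supermartingales over $\Pi$ and applying Jensen's inequality,
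$$\mathbb E\max_{\pi\in\Pi}\sum_t\big(U(\pi)[f_t]-r_t(\pi)\big)\le\frac{\log|\Pi|}\eta+\mathbb E\sum_t(D_t+4\Gamma_t/\gamma_t).$$
The standard exponential weights inequality holds on every sample path:
$$\max_{\pi\in\Pi}\sum_tr_t(\pi)\le\frac{\log|\Pi|}\eta+\sum_t\sum_\pi q_t(\pi)\big(r_t(\pi)+\eta r_t(\pi)^2\big).$$
Using (6) and $r^2\le2X^2+72\beta$, we have
$$\mathbb E_t\big[r(\pi)+\eta r(\pi)^2\big]\le U(\pi)[f_t]+D+20\beta(\pi)+3\Gamma/\gamma.$$
Combining the last three displays,
$$\mathbb E\max_{\pi\in\Pi}\sum_t(U(\pi)-U(q_t))[f_t]\le\frac{2\log|\Pi|}\eta+\mathbb E\sum_t\Big(2D_t+20\beta_t(q_t)+\frac{7\Gamma_t}{\gamma_t}\Big). \tag{7}$$
By (5) and Lemmas 5.2 and 5.3, the $t$-th summand has expectation $O(\mathrm{mass}_K(P)+K\log T/\sqrt t)$. So (7) is $O(T\,\mathrm{mass}_K(P)+K\sqrt T\log T)$.

*Step 3: the announced policy tracks the lottery.* Decompose
$$\begin{aligned}
U(q)-U(\pi_t)={}&\big(U(q)-\hat U(q)\big)+\Big(\hat U(q)-\hat Pv-\sum_{j\in G}\hat a_j(\rho)\Big)+(\hat P-P)v\\
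&+\sum_{j\in G}(\hat a_j-a_j)(\rho)+\sum_{j\in G}\big(a_j(\rho)-a_j(\pi_t)\big).
\end{aligned}$$
We bound the expected largest coordinate of each of the five terms.

1. The first contributes at most $\mathbb ED$.
2. The second contributes $\mathbb E\Lambda\le4\,\mathbb E\hat s+K/T$, by Lemma 5.2.
3. Given the history, the third is a sum of independent vectors with sup norms at most $\varepsilon_j$, and its mean is $(\hat U(q)-U(q))/2$. It contributes at most $\mathbb ED/2+\sqrt K\,\mathbb E\|\varepsilon\|_2$.
4. The union of the cells in $G$ is independent of the second sample. Hoeffding's inequality over $\Pi\times[K]$ therefore bounds the fourth by $O(\sqrt{K\log T/n})$, uniformly in $\rho$.
5. The fifth contributes at most $\mathrm{disc}_K(P)+6\sqrt K\,\mathbb E\|\varepsilon\|_2$, by Lemma 4.3.

With (5), Lemma 4.1 and $\mathrm{disc}_K(P)\le\mathrm{mass}_K(P)$, these give
$$\mathbb E\max_i\,(U(q_t)-U(\pi_t))[i]=O\Big(\mathrm{mass}_K(P)+\sqrt{K\log T/t}\Big). \tag{8}$$

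Finally, the empirical distribution of $f_1,\dots,f_T$ is a grid point. So by (1), some policy in $\Pi$ is within $1$ of the benchmark. Adding (7), the sum of (8) over $t$, and at most $2$ for the first two rounds proves the theorem. $\square$
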